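# How Many Imputations Does Multiple Robust Conformal Inference Need with Black-Box Outcome Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple robust prediction intervals for outcomes missing at random combine $J$ propensity models with $K$ outcome models, and aim at nominal coverage whenever one of them is correct. We determine how many Monte Carlo imputations this takes when the outcome models can only be sampled. We consider fixed-width intervals, propensities bounded below, and the worst-case coverage error over problems in which one model is correct.

Fix $J$ and $K$. If $K=1$, one imputation per unit gives error of order $n^{-1/2}$. If $K\ge2$, one imputation per unit and model cannot make the error vanish, and $T\ge 2$ imputations give the minimax error $n^{-1/2}+(nT)^{-1/4}$. Root-$n$ accuracy then needs order $n^2$ imputations under any allocation, and they must be drawn at units whose outcome is *observed*.

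For arbitrary $K\ge2$ and error $\epsilon$, a non-adaptive allocation needs $K\epsilon^{-4}$ draws, whereas a new sequential calibration method needs $K\epsilon^{-2}+\epsilon^{-4}$. Both counts are optimal up to one logarithmic factor.

## 1 Introduction

A prediction interval is useful when its coverage is close to the stated level. If some outcomes are missing, the complete cases may not represent the population, and calibrating on them can make the interval too short or too long. The usual remedies model either the probability of being observed or the outcome itself. Multiple robust methods accept several models of each kind and need only one to be right.

An outcome model is often used by drawing from it. For a generative model this may be the only access available, and each draw has a cost. We ask how many draws multiple robustness requires, and where they should be spent.

### 1.1 Conformal Inference

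Split conformal prediction (Vovk et al., 2005) fits a predictor $\hat\mu$ on a training set and chooses a radius $\hat q$ on a calibration set. It reports $[\hat\mu(x)-\hat q,\ \hat\mu(x)+\hat q]$. We condition on the training set throughout and write
$$S=|Y-\hat\mu(X)|,\qquad F(q\mid x)=\mathbb P(S\le q\mid X=x),\qquad F(q)=\mathbb P(S\le q).$$
Given the calibration data, the interval has coverage $F(\hat q)$. For a target level $\tau\in(0,1)$, its *coverage error* is $|F(\hat q)-\tau|$.

Tibshirani et al. (2019) correct for a known covariate shift by weighting. Lei and Candès (2021) and Yang et al. (2024) give doubly robust guarantees when the shift is estimated.

### 1.2 Multiple Robust Estimation

The calibration data are $(X_i,R_i,R_iY_i)_{i=1}^n$, where $R_i=1$ marks a complete case. The propensity is $\pi(x)=\mathbb P(R=1\mid X=x)$. The training set supplies propensity models $\pi^1,\dots,\pi^J$ and outcome models $f^1,\dots,f^K$, with $J,K\ge1$. Let $F_k(q\mid x)$ be the score distribution function under $f^k$.

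Han and Wang (2013), Han (2014) and Chan and Yam (2014) obtain multiple robustness by weighting the complete cases so that fitted values from the models are balanced. Han et al. (2019) combine such weights with imputation to estimate quantiles. Tang et al. (2025) carry this approach over to conformal inference, using $T$ imputations from each outcome model. Their theorems are asymptotic, concern fixed parametric models, and do not say how large $T$ must be.

### 1.3 Related Works

Classical advice on the number of imputations concerns the Monte Carlo variance added by a single model (Rubin, 1987; von Hippel, 2020). In the method of simulated moments, a fixed number of draws suffices for a fixed, identified model if the instruments are simulated independently (McFadden, 1989). Zheng and Zhu (2026) study how to spread generator draws across inputs in conformal prediction. We know of no bound on the number of draws needed when the correct model is unknown.

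Our upper bounds build on four existing ideas:

- augmented inverse probability weighting (Robins et al., 1994);
- the fair Brier score, which needs two draws from a forecast (Ferro, 2014);
- boosting for multiaccuracy (Hébert-Johnson et al., 2018), applied to covariate shift by Kim et al. (2022) and Ye and Li (2026);
- reuse of a holdout sample that reveals only threshold crossings (Blum and Hardt, 2015).

In standard boosting the test functions can be evaluated. Ours can only be sampled, and sampling all $K$ afresh in each round would cost $K\epsilon^{-4}$ draws.

The closest lower bound is that of Lee and Valiant (2021). Estimating a constant-order fraction of coins with bias $\frac12+\Delta$, the others having bias $\frac12-\Delta$, takes $\epsilon^{-2}\Delta^{-2}$ adaptive flips. In our problem the coverage implied by each model is cheap to estimate. The difficulty is to relate the models to the single real outcome at each unit.

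Hiding random labels in many covariate cells goes back at least to Robins and Ritov (1997). That $T$ flips per coin reveal only $T$ moments of the biases is used by Tian et al. (2017).

### 1.4 Summary

Our contributions, for black-box outcome models under the conditions of Section 3, are as follows.

- We give a sequential calibration method with coverage error $\epsilon$ that uses $K\epsilon^{-2}+\epsilon^{-4}$ draws, up to a logarithm. The expensive term is paid once, however many models there are.
- We prove a matching lower bound for $K\ge2$. Non-adaptive allocation needs $K\epsilon^{-4}$ draws, and so does identifying the correct model.
- We find the minimax error with $T$ imputations per unit and model, for fixed $J$ and $K$. For $K\ge2$, uniform consistency is possible exactly when $T\ge2$.

Section 2 describes the two procedures and Section 3 states the results. All proofs are in the Supplementary Materials. The paper is theoretical and reports no simulations.

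## 2 Methodology

A *draw at $(i,k)$* is a new sample from $f^k(\cdot\mid X_i)$, and its score is called an imputed score. The $\tau$-quantile of a nondecreasing right-continuous function $G$ is $\inf\{q:G(q)\ge\tau\}$. We set $\inf\emptyset=\infty$ and $F(\infty)=1$. The number $\eta$ is a known lower bound on the propensities.

### 2.1 Calibration with $T$ Imputations

Make $T$ draws at every pair $(i,k)$, including the complete cases. Split the units into two halves.

**First half: candidate radii.** For each $j$, take the $\tau$-quantile of the average of $R_i\mathbf 1\{S_i\le q\}/\pi^j(X_i)$. For each $k$, take the empirical $\tau$-quantile of the first imputed scores. Call the resulting radii $q_1,\dots,q_{J+K}$.

**Second half: their coverage.** Let $\hat\jmath$ minimize $\sum_i\{R_i-\pi^j(X_i)\}^2$. Fix a candidate radius $q$ and put $Z_i=\mathbf 1\{S_i\le q\}$. Let $U_{ik}$ and $V_{ik}$ be the fractions of imputed scores at most $q$ in two disjoint groups of $\lfloor T/2\rfloor$ draws at $(i,k)$. Choose $\hat k$ to minimize
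$$\sum_i R_i(Z_i-U_{ik})(Z_i-V_{ik}).$$
If $K=1$ this choice is not needed, and $T=1$ is allowed.

Let $I_{ik}$ indicate that the first imputed score at $(i,k)$ is at most $q$. Let $\hat\theta_{jk}(q)$ be the average of
$$I_{ik}+R_i(Z_i-I_{ik})/\pi^j(X_i).$$
The output $\hat q$ is the candidate radius that minimizes $|\hat\theta_{\hat\jmath\hat k}(q)-\tau|$.

### 2.2 Sequential Calibration

The second procedure never selects an outcome model. It adjusts one set of weights until the imputed score distributions of all models are balanced. For $\beta\in(0,1)$, put
$$L=\log\frac{2(J+K)(n+1)^2}{\beta},\qquad u=\frac6\eta\sqrt{\frac Ln},\qquad M=\Big\lceil\frac n{36L}\Big\rceil .$$

**Algorithm 1 (Sequential calibration).**

1. Let $\hat\jmath$ minimize $\sum_{i=1}^n\{R_i-\pi^j(X_i)\}^2$. Set $w_i=1/\pi^{\hat\jmath}(X_i)$.
2. For each $k$, draw one imputed score $A_{ik}$ at every unit. Call $A_k$ the *audit vector* of model $k$.
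3. Compute $G_k(q)=n^{-1}\sum_i(R_iw_i-1)\mathbf 1\{A_{ik}\le q\}$. If $\max_k\sup_q|G_k(q)|\le4u$, or if $M$ updates have been made, go to Step 6.
4. Take the smallest $k$ with $\sup_q|G_k(q)|>4u$, a maximizer $q$, and $\sigma=\operatorname{sign}G_k(q)$. Draw a new imputed score $D_i$ from model $k$ at every unit. Replace $w_i$ by $w_i-\sigma u\mathbf 1\{D_i\le q\}$, clipped to $[1,1/\eta]$.
5. Redraw the audit vector of this model only. Return to Step 3.
6. Output the $\tau$-quantile $\hat q_\tau$ of $\hat F(q)=n^{-1}\sum_iR_iw_i\mathbf 1\{S_i\le q\}$.

**Remark 2.1 (Cost of an update).** An update takes $2n$ draws, whatever $K$ is. The other audit vectors can be kept because, until its model is selected, an audit vector has no influence on the weights.

**Remark 2.2 (Choice of level).** The weights use neither $\tau$ nor the observed outcomes. One run therefore gives nested intervals at all levels.

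## 3 Theoretical Results

### 3.1 Coverage

Fix $\eta\in(0,1/3]$. We use the following conditions.

- **(C1)** *(Missing at random)* The triples $(X_i,R_i,Y_i)$ are i.i.d. and $R\perp Y\mid X$. The functions $\pi,\pi^1,\dots,\pi^J$ take values in $[\eta,1]$.
- **(C2)** *(Scores)* $F$ is continuous.
- **(C3)** *(Black-box models)* A procedure may evaluate $\hat\mu$ and the $\pi^j$, but sees $f^k$ only through draws. Given the data and all earlier draws, a draw at $(i,k)$ has law $f^k(\cdot\mid X_i)$.
- **(C4)** *(One correct model)* Either $\pi^j=\pi$ for some $j$, or $f^k$ is the conditional law of $Y$ given $X$ for some $k$.

Positive constants $c,C$ depend only on $\eta$ and $\tau$, and $\|\cdot\|$ is the $L^2$ norm under the law of $X$.

Fitted models are rarely exactly correct, so the first theorem does not assume (C4). Define
$$\Delta_k(x)=\sup_q|F_k(q\mid x)-F(q\mid x)|,\qquad a_f=\min_k\|\Delta_k\|,\qquad a_\pi=\min_j\|\pi^j-\pi\|.$$
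Both $a_f$ and $a_\pi$ are at most one, and their product is zero under (C4).

**Theorem 3.1 (Coverage of sequential calibration).** *Under (C1)–(C3), Algorithm 1 never makes more than $n\{K+2+n/(18L)\}$ draws. With probability at least $1-\beta$,*
$$\sup_{0<\tau<1}|F(\hat q_\tau)-\tau|\le\eta^{-2}\Big(51\sqrt{L/n}+a_\pi a_f\Big),$$
*and the number of draws is at most $n\{K+\eta^{-2}(1+na_\pi^2/L)\}$.*

Thus, with high probability, the algorithm is expensive only when every propensity model is poor.

**Theorem 3.2 (Coverage with $T$ imputations).** *Assume (C1)–(C4), let $n,T\ge2$, and put $L_0=\log\{2(J+K)/\beta\}$. With probability at least $1-\beta$, the procedure of Section 2.1 satisfies*
$$|F(\hat q)-\tau|\le C\Big\{\Big(\frac{L_0}n\Big)^{1/2}+\Big(\frac{L_0}{nT}\Big)^{1/4}\Big\}.$$
*If $K=1$, the bound holds for every $T\ge1$ without the second term.*

### 3.2 Number of Imputations

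**Definition 3.3.** An *instance* is a data distribution, a predictor and a list of models satisfying (C1)–(C4). A possibly randomized procedure is *$\epsilon$-accurate* if $\mathbb P\{|F(\hat q)-\tau|\le\epsilon\}\ge3/4$ on every instance.

Its *budget* $B$ is the largest number of draws it can make, and $B_{\rm obs}$ is the largest number it can make at complete cases. It is *non-adaptive* if it chooses all its draws, possibly using the data, before seeing any of them.

Let $\nu=\min(\tau,1-\tau)$.

**Theorem 3.4 (Lower bounds).** *Let $0<\epsilon\le\nu/40$. For any $n$, $J$ and $K$, an $\epsilon$-accurate procedure satisfies*

*(a) $n\ge c\epsilon^{-2}$ and $B\ge cK\epsilon^{-2}$.*

*If $K\ge2$, then in addition:*

*(b) $B_{\rm obs}\ge c\epsilon^{-4}$;*

*(c) $B_{\rm obs}\ge cK\epsilon^{-4}$ if the procedure is non-adaptive;*

*(d) the procedure cannot be limited to one draw at each pair $(i,k)$.*

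The fourth power arises as follows. Let two models differ by $\pm\epsilon$, with a sign that varies irregularly in $x$. If the sign at a complete case were known, its real outcome would carry information of order $\epsilon^2$ about which model is correct. But each draw carries only information of order $\epsilon^2$ about that sign, and the two factors multiply.

**Corollary 3.5 (Optimal budgets and rates).** *Let $0<\epsilon\le\nu/40$. The smallest budget of an $\epsilon$-accurate procedure, with $n$ chosen freely, lies between $c$ and $C\log\{(J+K)/\epsilon\}$ times the entry below.*

| | Non-adaptive | Adaptive |
|---|---|---|
| $K=1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $K\ge2$ | $K\epsilon^{-4}$ | $K\epsilon^{-2}+\epsilon^{-4}$ |

*For fixed $J$ and $K$, with $T$ draws at every pair $(i,k)$, the best attainable accuracy has order*
$$\begin{cases}n^{-1/2},&K=1,\ T\ge1,\\ 1,&K\ge2,\ T=1,\\ n^{-1/2}+(nT)^{-1/4},&K\ge2,\ T\ge2.\end{cases}$$

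One might instead try to find the correct outcome model and impute from it. When $K$ is large, this is provably more expensive than calibrating on all the models.

**Proposition 3.6 (Cost of model selection).** *Let $K\ge2$ and $0<\epsilon\le\nu/40$. Suppose that a procedure names the correct outcome model with probability at least $3/4$ on every instance where one is correct and $\|\Delta_k\|\ge\epsilon$ for all the others. Then $B\ge cK\epsilon^{-4}$, even if the procedure is adaptive.*

**Remark 3.7 (Where to impute).** For $K\ge2$, part (b) shows that root-$n$ accuracy takes order $n^2$ draws at complete cases. No number of draws at incomplete cases can replace them. The algorithm of Tang et al. (2025) lists draws only at incomplete cases, but it also needs model-based moments at complete cases. For black-box models, those moments carry the cost in (b).

**Remark 3.8 (Scope).** The least favourable models change with $n$, so the lower bounds do not contradict pointwise results for fixed parametric models. They do not apply if $F_k(q\mid x)$ or the model densities can be evaluated, or if draws can be coupled across models. We do not know whether the logarithm in Corollary 3.5 is necessary.

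## Supplementary Materials

We use the standard Hoeffding, Bernstein, bounded-differences and Pinsker inequalities (Boucheron et al., 2013).

### S1 Two elementary facts

**Lemma S1.** *Let $(c_i,g_i)_{i=1}^n$ be independent, where $|c_i|\le b$ and $g_i$ is a random distribution function. For $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
$$\sup_q\Big|n^{-1}\sum_i\{c_ig_i(q)-\mathbb E\,c_ig_i(q)\}\Big|\le6b\sqrt{\ell/n}.$$

*Proof.* Given the pairs, draw $A_i$ independently from $g_i$, and let $\xi_i$ be independent fair signs. By Jensen's inequality and symmetrization, the expected supremum is at most
$$2\,\mathbb E\sup_q\Big|n^{-1}\sum_i\xi_ic_i\mathbf 1\{A_i\le q\}\Big|.$$
After sorting the $A_i$, the inner sums are partial sums of a martingale. Doob's $L^2$ inequality bounds the display by $4b/\sqrt n$. Changing one pair changes the original supremum by at most $2b/n$, so the bounded-differences inequality adds $b\sqrt{2\ell/n}$. ∎

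**Lemma S2.** *Assume (C2). Let $G$ be nondecreasing, right-continuous and zero on $(-\infty,0)$, with $\sup_q|G(q)-F(q)|\le e$. Then its $\tau$-quantile $\hat q$ satisfies $|F(\hat q)-\tau|\le e$.*

*Proof.* For $q<\hat q$ we have $F(q)<\tau+e$, so continuity gives $F(\hat q)\le\tau+e$. If $\hat q$ is finite, then $G(\hat q)\ge\tau$ and $F(\hat q)\ge\tau-e$. Otherwise $F(\hat q)=1$. ∎

### S2 Proof of Theorem 3.1

The algorithm makes at most $n(K+2M)$ draws, which gives the first claim.

Write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ and $\|a\|_n^2=\langle a,a\rangle$. Products of vectors are coordinatewise. Define
$$w^*_i=1/\pi(X_i),\qquad m_i(q)=F(q\mid X_i),\qquad m_{k,i}(q)=F_k(q\mid X_i).$$
Let $v=\sqrt{L/(2n)}$, and let $j^*$ and $k^*$ attain $a_\pi$ and $a_f$.

**Step 1: a good event.** We show that the following hold together with probability at least $1-\beta$.

- (E1) For all $q$ and $k$, $|\langle Rw^*-1,m_k(q)\rangle|\le u$ and $|\langle Rw^*,m(q)\rangle-F(q)|\le u$.
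- (E2) At every execution of Step 3 of the algorithm, $|G_k(q)-\langle Rw-1,m_k(q)\rangle|\le u$ for all $q$ and $k$.
- (E3) At every update, $|\langle R(w-w^*),\mathbf 1\{D\le q\}-m_k(q)\rangle|\le u$, where $w$ is the weight vector before the update.
- (E4) The final weights satisfy $|\hat F(q)-\langle Rw,m(q)\rangle|\le u$ for all $q$.
- (E5) $\|\pi^{\hat\jmath}-\pi\|_n\le a_\pi+3v$ and $\|\Delta_{k^*}\|_n\le a_f+v$.

In (E1)–(E4) all multipliers are bounded by $1/\eta$, so Lemma S1 with $\ell=L$ gives the bound $u$. Statement (E1) takes $K+1$ applications, since $\mathbb E(Rw^*\mid X)=1$. Statement (E3) takes at most $M$ applications, each conditional on the past.

For (E4), condition on all $X_i$, all $R_i$ and all draws. The weights are then fixed. By (C1) and (C3), the observed scores are independent with distribution functions $m_i$. One application suffices.

For (E2), the weights are chosen adaptively while audit vectors are reused, so an argument is needed. Condition on all $X_i$ and $R_i$. Generate in advance, independently for each model, audit vectors $A_k^0,\dots,A_k^M$ and $M$ update vectors.

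Fix $(k,r)$. Define a *shadow run* that follows the algorithm, except that it ignores model $k$ in Steps 3 and 4 from the moment $A_k^r$ would come into use. Let $\tilde w^t$ be its weights after $t$ updates, for $0\le t\le M$, frozen once it stops. These vectors are independent of $A_k^r$.

While $A_k^r$ is in use in the true run, model $k$ has not been selected since that vector was introduced. Every update in this period has therefore used the smallest violating index among the other models, exactly as in the shadow run. Hence every weight vector tested against $A_k^r$ is one of $\tilde w^0,\dots,\tilde w^M$. Applying Lemma S1 conditionally to each triple $(k,r,t)$ gives (E2), with $K(M+1)^2$ applications.

For (E5), let $|g|\le1$. Bernstein's inequality gives, with probability at least $1-e^{-L}$,
$$\|g\|_n^2\le\|g\|^2+\|g\|\sqrt{2L/n}+L/(3n)\le(\|g\|+v)^2 .$$
Apply this to $\Delta_{k^*}$ and to $\pi^{j^*}-\pi$. Next, Hoeffding's inequality given the covariates yields
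$$\langle R-\pi,\pi^j-\pi^{j^*}\rangle\le v\|\pi^j-\pi^{j^*}\|_n$$
for all $j$, except with probability $Je^{-L}$. Put $x=\|\pi^{\hat\jmath}-\pi\|_n$ and $y=\|\pi^{j^*}-\pi\|_n$. The definition of $\hat\jmath$ gives $x^2\le y^2+2v(x+y)$. Thus $x\le y+2v\le a_\pi+3v$.

Since $M\le n$, we have used at most $K(n+1)^2+K+n+J+4\le2(J+K)(n+1)^2$ events. Each fails with probability at most $e^{-L}$, so the total is at most $\beta$. We work on the good event from now on.

**Step 2: the number of updates.** Let $\Phi(w)=\|R(w-w^*)\|_n^2$, and let $\Phi_0$ be its initial value. At an update, $\sigma G_k(q)>4u$. Using (E2), (E1) and (E3) in turn,
$$\sigma\langle R(w-w^*),\mathbf 1\{D\le q\}\rangle>u .$$
Clipping does not increase $\Phi$, because $w_i^*\in[1,1/\eta]$. So each update lowers $\Phi$ by at least $2u^2-u^2=u^2$.

Since $\Phi_0<\eta^{-2}$, the number $N$ of updates satisfies
$$N\le\Phi_0/u^2<n/(36L)\le M.$$
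The loop therefore ends with every audit passed, and the final weights have $\Phi(w)\le\Phi_0$.

By (E5), $\sqrt{\Phi_0}\le\eta^{-2}(a_\pi+3v)$. Hence $2N\le\eta^{-2}(1+na_\pi^2/L)$, which proves the bound on the number of draws.

**Step 3: coverage.** Suppress the argument $q$ and take $k=k^*$. Then
$$\begin{aligned}\hat F-F={}&\{\hat F-\langle Rw,m\rangle\}+\langle Rw-1,m_k\rangle-\langle Rw^*-1,m_k\rangle\\&+\{\langle Rw^*,m\rangle-F\}+\langle R(w-w^*),m-m_k\rangle .\end{aligned}$$
The first four terms are at most $u$, $5u$, $u$ and $u$ in absolute value. The bound on the second uses the passed audit and (E2). By Cauchy–Schwarz and (E5), the last term is at most
$$\eta^{-2}(a_\pi+3v)\min(1,a_f+v)\le\eta^{-2}(a_\pi a_f+4v).$$
Thus $\sup_q|\hat F-F|\le\eta^{-2}(51\sqrt{L/n}+a_\pi a_f)$, and Lemma S2 completes the proof. ∎

### S3 Proof of Theorem 3.2

Each half has at least $n/3$ units. We use at most $(J+K)^3+1$ deviation bounds, each at level $e^{-3L_0}$, so all hold with probability at least $1-\beta$.

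On the first half, the function built from a correct model is unbiased for $F$. By Lemmas S1 and S2,
$$\min_a|F(q_a)-\tau|\le C\sqrt{L_0/n}.\tag{1}$$

Condition on the first half and fix a candidate radius $q$. Write $m=F(q\mid X)$ and $m_k=F_k(q\mid X)$. By Hoeffding's inequality, every $\hat\theta_{jk}(q)$ is within $C\sqrt{L_0/n}$ of its mean. Its bias satisfies
$$|\mathbb E\hat\theta_{jk}(q)-F(q)|=\big|\mathbb E\{(\pi/\pi^j-1)(m-m_k)\}\big|\le\eta^{-1}\|\pi^j-\pi\|\,\|m_k-m\|.\tag{2}$$
Both norms are at most one, so it suffices to bound one of them at $(\hat\jmath,\hat k)$.

*Suppose outcome model $k^*$ is correct.* If $K=1$, the bias is zero. Otherwise let $d_k^2=\mathbb E\{\pi(m_k-m)^2\}$ and
$$W_k=R\{(Z-U_k)(Z-V_k)-(Z-U_{k^*})(Z-V_{k^*})\}.$$
Conditional independence of the draws gives $\mathbb EW_k=d_k^2$. Also $|W_k|\le1$ and $|W_k|\le R(|U_k-U_{k^*}|+|V_k-V_{k^*}|)$. Therefore
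$$\mathbb EW_k^2\le4d_k^2+2/\lfloor T/2\rfloor\le4d_k^2+6/T.$$
By Bernstein's inequality, the sample mean of each $W_k$ is at least
$$d_k^2-C\sqrt{(d_k^2+1/T)L_0/n}-CL_0/n .$$
At $k=\hat k$ this mean is nonpositive. Hence
$$\eta\|m_{\hat k}-m\|^2\le d_{\hat k}^2\le C\big\{L_0/n+\sqrt{L_0/(nT)}\big\}.$$

*Suppose a propensity model is correct.* The variable $(R-\pi^j)^2-(R-\pi)^2$ has mean $\|\pi^j-\pi\|^2$ and absolute value at most $2|\pi^j-\pi|$. The same Bernstein argument gives $\|\pi^{\hat\jmath}-\pi\|^2\le CL_0/n$.

In both cases, (2) shows that the coverage of every candidate radius is estimated within the order claimed in the theorem. The error of the chosen radius is at most twice the largest estimation error, plus the bound in (1). ∎

### S4 Proof of Theorem 3.4

**Reduction to hidden labels.** A *label experiment* consists of a law $\Lambda$ on a finite set and functions $\pi(s)\in[1/3,1]$ and $p(s),p_1(s),\dots,p_K(s)\in(0,1)$.

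Each unit has an independent hidden label $s_i\sim\Lambda$. Given the label, $R_i$ and $Z_i$ are independent Bernoulli variables with means $\pi(s_i)$ and $p(s_i)$, and $Z_i$ is seen if $R_i=1$. A draw at $(i,k)$ is a new Bernoulli variable with mean $p_k(s_i)$. Call the experiment *admissible* if $p=p_k$ for some $k$, or if $\pi\equiv1/2$.

Any procedure can be run in a label experiment. Take $\hat\mu\equiv0$ and $\pi^j\equiv1/2$, and supply independent uniform covariates on $[0,1]$. Convert each Bernoulli value into an outcome with a fair random sign. Its absolute value is uniform on $[0,1]$ for the value $1$, and uniform on $(1,2]$ for the value $0$. The *transcript* $O$ consists of everything observed, together with this auxiliary randomness and that of the procedure.

**Lemma S3.** *Let $P_+$ and $P_-$ be the transcript laws of an $\epsilon$-accurate procedure in two admissible experiments, with $\mathbb E\,p(s)>\tau+\epsilon$ and $\mathbb E\,p(s)<\tau-\epsilon$ respectively. Then $\mathrm{TV}(P_+,P_-)\ge1/2$. Consequently, for any law $P_0$,*
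$$\max_\pm\mathrm{KL}(P_0\|P_\pm)\ge1/8.\tag{3}$$

*Proof.* Divide $[0,1]$ into $H$ equal cells and give them i.i.d. labels from $\Lambda$. Let $X$ be uniform, and define the propensity, outcome law and models at $x$ from the label of its cell, as above. Each labelling is an instance.

The $X_i$ fall in distinct cells except with probability at most $n^2/H$. So, averaged over labellings, the transcript law is within $n^2/H$ in total variation of its law in the label experiment. Moreover, $F(1)$ is the average of $p$ over the cells, and converges in probability to $\mathbb E\,p(s)$ as $H\to\infty$.

If $F(1)>\tau+\epsilon$, an error of at most $\epsilon$ forces $\hat q<1$. If $F(1)<\tau-\epsilon$, it forces $\hat q>1$. Letting $H\to\infty$ gives $P_+(\hat q<1)\ge3/4$ and $P_-(\hat q<1)\le1/4$. The triangle inequality and Pinsker's inequality give (3). ∎

Put $\zeta(z)=(z-\tau)/\{\tau(1-\tau)\}$. The likelihood ratio of $\mathrm{Bernoulli}(\tau+b)$ to $\mathrm{Bernoulli}(\tau)$ is $1+b\zeta(z)$, and $|\zeta|\le1/\nu$. We also use
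$$-\log(1+x)\le-x+x^2\qquad(|x|\le1/2).\tag{4}$$

Unless stated otherwise, the labels are $s=\pm1$, with
$$\Lambda(s)=(4+s)/8,\qquad\pi(s)=2/(4+s),\qquad\delta=5\epsilon\le\nu/2 .$$
Then $s$ is a fair sign given $R=1$, while $\mathbb Es=1/4$. So the choices $p=\tau\pm\delta s$ have means $\tau\pm5\epsilon/4$.

**Parts (b) and (c).** Fix two models $k\ne l$. Set $p_k=\tau+\delta s$ and $p_l=\tau-\delta s$, and let all other models be constant at $\tau$. Define $P_+$ by $p=p_k$, $P_-$ by $p=p_l$, and $P_0$ by $p\equiv\tau$. Let $N_{kl}$ count the draws from these two models at complete cases. We claim that
$$\mathrm{KL}(P_0\|P_\pm)\le4\delta^4\nu^{-3}\,\mathbb E_0N_{kl}.\tag{5}$$

Under $P_0$, the likelihood of a transcript given the labels is a product of factors, each involving at most one label. This remains true under adaptive sampling. The labels are therefore independent given $O$. With $M_i=\mathbb E_0(s_i\mid O)$,
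$$\frac{dP_\pm}{dP_0}=\mathbb E_0\Big[\prod_{R_i=1}\{1\pm\delta s_i\zeta(Z_i)\}\,\Big|\,O\Big]=\prod_{R_i=1}\{1\pm\delta M_i\zeta(Z_i)\}.$$
We have $\mathbb E_0\{R_iM_i\zeta(Z_i)\}=\mathbb E_0\{R_is_i\zeta(Z_i)\}=0$. So (4) gives
$$\mathrm{KL}(P_0\|P_\pm)\le\delta^2\nu^{-2}\,\mathbb E_0\sum_iR_iM_i^2 .\tag{6}$$

At a complete case, the posterior mean of $s_i$ is a martingale in the successive draws. It starts at zero and moves only at draws at $(i,k)$ or $(i,l)$.

Suppose its current value is $\mu$. The next such draw $z$ has predictive mean $\bar p=\tau\pm\delta\mu$ and conditional covariance $\pm\delta(1-\mu^2)$ with $s_i$. Since $z$ is binary, the increment equals
$$\pm\delta(1-\mu^2)\frac{z-\bar p}{\bar p(1-\bar p)}.$$
Its conditional second moment is at most $\delta^2/\{\bar p(1-\bar p)\}\le4\delta^2/\nu$. Orthogonality of martingale increments gives
$$\mathbb E_0\sum_iR_iM_i^2\le4\delta^2\nu^{-1}\mathbb E_0N_{kl}.$$
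With (6), this proves (5).

By (3) and (5), $\mathbb E_0N_{kl}\ge\nu^3/(32\delta^4)$, which proves (b).

For a non-adaptive procedure, the law of the allocation under $P_0$ does not depend on the pair $(k,l)$. Choose the two models with the fewest expected draws at complete cases. Then $\mathbb E_0N_{kl}\le2B_{\rm obs}/K$, which proves (c).

**Part (a).** Now let $P_0$ have $p\equiv p_1\equiv\dots\equiv p_K\equiv\tau$. Let $N_k$ count all draws from model $k$, and choose $k$ with $\mathbb E_0N_k\le B/K$. Define $P_\pm$ by $p=p_k=\tau\pm\delta s$, leaving the other models constant.

Write $z_t$ for the draws from model $k$, and $i_t$ for their units. The likelihood ratio of the transcript is the conditional expectation under $P_0$, given $O$, of
$$\prod_{R_i=1}\{1\pm\delta s_i\zeta(Z_i)\}\prod_{t\le N_k}\{1\pm\delta s_{i_t}\zeta(z_t)\}.$$
Under $P_0$ and given $O$, the labels are independent, and they are fair signs at complete cases. The factors of complete cases at which model $k$ was never drawn thus integrate to one. At most $2N_k$ factors remain.

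Apply Jensen's inequality and then (4) to these factors. The linear terms from the first product have mean zero because those labels are fair signs given $O$. The linear terms from the second have mean zero because each $\zeta(z_t)$ is centred given the labels and the past. Therefore
$$\mathrm{KL}(P_0\|P_\pm)\le2\delta^2\nu^{-2}B/K,$$
and (3) gives $B\ge cK\epsilon^{-2}$.

For the bound on $n$, use a single label, $\pi\equiv1/2$ and constant models $p_k\equiv\tau$. Compare $p\equiv\tau\pm2\epsilon$ with $p\equiv\tau$. By (4), both divergences are at most $4n\epsilon^2\nu^{-2}$, and (3) applies.

**Part (d).** Use labels $(s,s')\in\{\pm1\}^2$ and $\delta=\nu/4$. For $\omega=\pm1$, set
$$\Lambda_\omega(s,s')=\frac{8+\omega(s-2s')}{32},\qquad\pi_\omega(s,s')=\frac4{8+\omega(s-2s')}\in\Big[\frac4{11},\frac45\Big].$$
In both experiments $p=\tau+\delta s$. The first two models are
$$\begin{array}{lll}\omega=+1:&p_1=\tau+\delta s,&p_2=\tau+\delta(s+s'),\\ \omega=-1:&p_1=\tau+\delta(s+s'),&p_2=\tau+\delta s,\end{array}$$
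and the others are constant at $\tau$. Both experiments are admissible, and $\mathbb P(R=1)=1/2$ in each. Let $Z^1$ and $Z^2$ be single draws from the first two models.

Given $R=1$, the signs $s$ and $s'$ are independent and fair. Only one of $Z,Z^1,Z^2$ depends on $s'$. So given $R=1$ and $s$, these three variables are i.i.d. $\mathrm{Bernoulli}(\tau+\delta s)$ for either value of $\omega$.

Given $R=0$, the label has law $\{4+\omega(s-2s')\}/16$. The conditional means of $s$, $s'$ and $ss'$ are $\omega/4$, $-\omega/2$ and $0$. For either value of $\omega$, still given $R=0$,
$$\mathbb EZ^1=\tau+\delta/4,\qquad\mathbb EZ^2=\tau-\delta/4,\qquad\mathbb E(Z^1-\tau)(Z^2-\tau)=\delta^2 .$$
These three moments determine the law of a binary pair.

A procedure that draws at most once at each $(i,k)$ thus has the same transcript law in both experiments. But $\mathbb E\,p=\tau+\omega\nu/32$ and $\nu/32>\epsilon$. This contradicts Lemma S3. ∎

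### S5 Proofs of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* All lower bounds follow from Theorem 3.4. With $T$ draws at every pair, apply part (c) with $B_{\rm obs}\le nKT$.

For the upper bounds take $\beta=1/4$. In Theorem 3.1, choose $n=\lceil C\epsilon^{-2}\log\{(J+K)/\epsilon\}\rceil$ with $C$ large. The error is then at most $\epsilon$, and $n/L$ is of order $\epsilon^{-2}$. This gives the adaptive budget for $K\ge2$.

In Theorem 3.2, choose $n=\lceil CL_0\epsilon^{-2}\rceil$, with $T=\lceil C\epsilon^{-2}\rceil$ if $K\ge2$ and $T=1$ if $K=1$. This gives the remaining budgets. The upper bounds in terms of $n$ and $T$ are Theorem 3.2 itself. ∎

*Proof of Proposition 3.6.* Let the label consist of $K$ independent fair signs $s^1,\dots,s^K$. Take $\pi\equiv1/2$ and $p_k=\tau+\epsilon s^k$. Define $P_k$ by $p=p_k$, and $P_0$ by $p\equiv\tau$.

In the cell construction of Lemma S3, the distance between distinct models tends in probability to $\sqrt2\,\epsilon$. The limiting argument there shows that the named index $\hat k$ satisfies $P_k(\hat k=k)\ge3/4$ for every $k$.

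At most one index has $P_0(\hat k=k)>1/2$. So some $k$ has both $P_0(\hat k=k)\le1/2$ and $\mathbb E_0N_k\le B/(K-1)$. For this $k$, Pinsker's inequality gives $\mathrm{KL}(P_0\|P_k)\ge1/8$.

Under $P_0$ the posterior factorizes over units and coordinates, and only draws from model $k$ move the posterior mean of $s_i^k$. The proof of (5) therefore gives $\mathrm{KL}(P_0\|P_k)\le4\epsilon^4\nu^{-3}\mathbb E_0N_k$. Hence $B\ge(K-1)\nu^3/(32\epsilon^4)$. ∎
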